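# A RATE–DISTORTION LAW FOR MINIMUM EXPLORATION IN CONTEXTUAL BANDITS WITH LARGE CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the tradeoff between exploration and worst-case regret, over all algorithms, in realizable contextual bandits with $A$ actions, horizon $T$, and a log-loss oracle. A learner must keep its regret below $R$ with high probability for every class of $M$ models. It may take $N$ nongreedy actions in expectation when a given sequence of predicted loss distributions is correct. For $\varepsilon^{-2}\log^2(AT)\le\log M\le T/A$, the smallest possible $R$ is $(1\pm O(\varepsilon))\,V(\log M/N)$, up to additive terms of order $\sqrt{AT\log M}$ and $\varepsilon^{-3}AT\log T/N$. Here $V(i)$ is a distortion–rate function of the predictions: the most that can be gained over greedy play with $i$ nats of information about each nongreedy loss. The lower bound holds for learners that know the class, and the matching algorithm uses only the oracle. For regret targets well above the minimax rate, the law shows that the recent MinCE algorithm is asymptotically optimal at fixed Bernoulli predictions with a gap. It also reveals a sharp confidence threshold, beyond which the required exploration has a bound free of $M$ and MinCE can be polynomially wasteful.

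## 1 INTRODUCTION

A contextual bandit learner explores in order to protect itself against errors in its predictor. If the predictor is right, every exploratory action is wasted. The learner cannot know this in advance, so a worst-case regret guarantee forces some waste. This paper asks how much.

For regression-oracle reductions (Abe & Long, 1999; Foster & Rakhlin, 2020; Foster & Krishnamurthy, 2021), the question was recently raised by Anonymous (2027). Their algorithm MinCE plays the least exploratory allocation that satisfies a particular one-step regret inequality. They show that an action with predicted loss $1-e^{-L}$ then receives probability proportional to $1/L$. As they point out, these results are relative to that inequality and do not bound other algorithms.

Our answer comes from asking how much a class can overfit. A class of $M$ models can encode $\log M/N$ nats about each of $N$ exploratory observations. With that information, some model can appear to improve on the greedy policy by chance, by an amount that rate–distortion theory determines. We show that a real improvement of this size can be hidden from every learner, and that no substantially larger one can be hidden from a suitable oracle reduction.

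We make four contributions, all for $\varepsilon^{-2}\log^2(AT)\le\log M\le T/A$.

1. **An audited algorithm** (Section 3, Theorem 2). AuditCE may violate the one-step inequality. It bounds each violation by the mean of an observable quantity and monitors the total.
2. **A lower bound for every learner** (Theorem 3). It applies to any prediction sequence, even when the learner knows the class and has unlimited computation.
3. **The exploration–regret frontier** (Theorem 4). The best high-probability guarantee with exploration budget $N$ is $V(\log M/N)$, with leading constant one, up to the two additive terms above. For expected regret and constant predictions, it is the convex envelope of this curve.
4. **An explicit law and a phase transition** (Corollaries 5 and 6). These concern regret targets $R\gg\sqrt{T\log M}$. At fixed predictions with a gap we compute the exact constant, which MinCE attains for binary losses. For two actions and high-probability guarantees, the $1/L$ law binds every learner until $L$ reaches about $\log(T/R)$. There the required exploration drops by a factor $\Omega(\log M/\log^2T)$.

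## 2 PROBLEM SETTING

There are $A\ge2$ actions and $T$ rounds. A *model* $f$ assigns a loss distribution $f(x,a)$ on $[0,1]$ to each context and action. In round $t$ the learner sees a context $x_t$, which may depend on the past. An oracle supplies predicted loss distributions $\widehat y_t=(\widehat y_{t,a})_a$. The learner draws $a_t$ and observes its loss $\ell_t$, and the oracle receives $(x_t,a_t,\ell_t)$. Write $B=\log M$.

**Assumption 1 (Realizability).** *There is a class $\mathcal F$ of at most $M$ models and an $f^*\in\mathcal F$ such that, given the past, $x_t$ and $a_t$, the loss $\ell_t$ has law $f^*(x_t,a_t)$.*

**Assumption 2 (Online oracle for log loss).** *For every sequence of examples and every $f\in\mathcal F$, identifying distributions with their densities,*
$$\sum_{t=1}^T\log\frac{f(x_t,a_t)(\ell_t)}{\widehat y_{t,a_t}(\ell_t)}\le B .$$

The uniform Bayesian mixture over $\mathcal F$ satisfies Assumption 2. For binary losses, this is the setting of Anonymous (2027) with a finite class. An *instance* consists of a class, a true model, a context process, and an oracle that satisfy both assumptions. With $f^*_{t,a}$ the mean of $f^*(x_t,a)$, the regret is
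$$\mathrm{Reg}=\sum_{t=1}^T\Big(f^*_{t,a_t}-\min_a f^*_{t,a}\Big).$$

Throughout, $C$ denotes an absolute constant, and we assume
$$0<\varepsilon\le\tfrac1{10},\qquad \varepsilon^{-2}\log^2(AT)\le B\le T/A. \tag{1}$$
In particular, $T\ge\varepsilon^{-2}$ and $\log(AT)\ge5$.

**Greedy actions and exploration.** For a prediction vector $y=(y_a)_a$, let $\mu_a$ be the mean of $y_a$. The greedy action is $b=\min\operatorname{argmin}_a\mu_a$. Put $h=\mu_b$ and $\Delta_a=\mu_a-h$, and write $\mathbb E_a$ for expectation over $\ell\sim y_a$.

Fix a reference sequence $y_{1:T}$ of prediction vectors. Consider the instances in which it is correct, meaning that $f^*(x_t,\cdot)=y_t$ for all $t$. A learner *explores at most $N$* if, in each such instance, the expected number of nongreedy actions before the first round with $\widehat y_t\ne y_t$ is at most $N$.

Among learners that explore at most $N$, we define two frontiers.

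- $R^\star(N)$ is the infimum of the $R$ for which some learner has $\mathbb P(\mathrm{Reg}>R)\le1/T$ on every instance.
- $\overline R(N)$ is the infimum of the $R$ for which some learner has $\mathbb E\,\mathrm{Reg}\le R$ on every instance.

The learners may know $\mathcal F$ and $y_{1:T}$. The regret requirement covers all instances, whatever the oracle predicts.

## 3 PROPOSED ALGORITHM: AUDITCE

We first define the quantity that governs the frontier. Its dual form then supplies the allocation.

**The value of information.** Let $\mathrm{kl}$ be the Bernoulli KL divergence. A *selection rule* $\sigma$ for $y$ consists of measurable functions $\sigma_a:[0,1]\to[0,1]$, one for each $a\ne b$, whose means $q_a=\mathbb E_a\sigma_a(\ell)$ satisfy $\sum_{a\ne b}q_a\le1$. It describes an adviser who recommends $a$ with probability $\sigma_a(\ell)$ when the loss of $a$ is $\ell$. The adviser's gain over the greedy action, and the mutual information between recommending $a$ and the loss of $a$, are
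$$G(\sigma)=\sum_{a\ne b}\mathbb E_a[\sigma_a(\ell)(h-\ell)],\qquad I_a(\sigma)=\mathbb E_a\,\mathrm{kl}(\sigma_a(\ell)\,\|\,q_a)\le\log2 .$$

**Definition 1 (Value of information).** For $i\ge0$,
$$v(y,i)=\sup\{G(\sigma):I_a(\sigma)\le i\text{ for all }a\ne b\},\qquad V(i)=\sum_{t=1}^Tv(y_t,i).$$

Since $G$ is linear and $I_a$ is convex, $v(y,\cdot)$ and $V$ are nonnegative, nondecreasing, and concave. Hence
$$V(\theta i)\ge\theta V(i)\qquad(0\le\theta\le1). \tag{2}$$

**The audited certificate.** The next lemma splits $v$ into a part charged to the oracle and a part that can be estimated from feedback.

**Lemma 1 (Dual form).** *For every $y$ and $i>0$, there are $m\in[0,h]$, numbers $s_a\ge0$, and functions $X_a$ for $a\ne b$ such that*
$$v(y,i)=i\sum_{a\ne b}s_a+c,\qquad c=m+\sum_{a\ne b}\mathbb E_aX_a,\qquad \mathbb E_aX_a\ge0 .$$
*With $u=h-m$, the value $X_a(\ell)$ lies between $0$ and $u-\ell$. For every positive $s\ge s_a$,*
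$$\mathbb E_a\,e^{-X_a(\ell)/s}\le1,\qquad \mathbb E_a\,e^{(u-\ell-X_a(\ell))/s}\le1. \tag{3}$$

The numbers $(m,s_a)$ solve a convex program in $A$ variables that does not involve $\mathcal F$ (Appendix B). If $s_a>0$, then $X_a(\ell)=s_a\log(1-q+qe^{(u-\ell)/s_a})$, where $q\in[0,1]$ maximizes the mean of this expression. If $s_a=0$, then $X_a(\ell)=(u-\ell)_+$.

By the variational formula for KL divergence, (3) implies that every loss law $P$ satisfies
$$(u-\mathbb E_P\ell)_+\le \mathbb E_PX_a+s\,\mathrm{KL}(P\|y_a).$$
With $X_a=0$, this is an ordinary one-step certificate. The additional term permits a smaller $s$, and so less exploration. Its sum over rounds and actions is a single number, which can be estimated at a cost that does not depend on $M$.

**Algorithm 1** AuditCE: Audited Certified Exploration

**Input:** oracle; exploration budget $N>0$; regret budgets $R_1,R_2\ge0$; accuracy $\varepsilon$. Set $Z=0$ and
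$$i=\frac BN,\qquad \gamma_0=\sqrt{\frac{AT}B},\qquad\gamma=\gamma_0+\frac{R_1}B,\qquad p_0=\frac{\varepsilon\min\{N,\sqrt{ATB}\}}{AT},$$
$$\bar z=(1+\varepsilon)R_2+(2\gamma+1/p_0)\,\varepsilon^{-1}\log T .$$

**For** $t=1,\dots,T$:

1. Receive $\widehat y_t$. Obtain $m_t,s_{t,a},X_{t,a},c_t$ from Lemma 1. Set $\bar p_{t,a}=1/(2A+8\gamma\Delta_{t,a})$.
2. If $Z>\bar z$, reset $m_t=0$ and call every $a\ne b_t$ *capped*. Otherwise, call $a$ capped if $s_{t,a}/\gamma>\bar p_{t,a}$.
3. For capped $a$, set $p_{t,a}=\max\{p_0,\bar p_{t,a}\}$ and reset $X_{t,a}=0$. For the other $a\ne b_t$, set $p_{t,a}=\max\{p_0,s_{t,a}/\gamma\}$. Give the remaining mass to $b_t$, and set $X_{t,b_t}=0$.
4. Draw $a_t\sim p_t$, observe $\ell_t$, and update the oracle. Add $m_t+X_{t,a_t}(\ell_t)/p_{t,a_t}$ to $Z$.

Each nongreedy probability is at most $1/(2A)$, so $p_{t,b_t}\ge1/2$. Once $Z$ exceeds $\bar z$, it stays constant and the algorithm uses inverse-gap weighting for the remaining rounds.

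## 4 THEORETICAL GUARANTEES

Section 4.1 analyzes AuditCE, and Section 4.2 gives the converse. Section 4.3 combines them. Section 4.4 evaluates the result and compares it with MinCE. The proofs are in Appendices B–E.

### 4.1 Audited allocations retain a worst-case guarantee

Call the predictions *calibrated* if $\ell_t$ has law $\widehat y_{t,a_t}$ given $\widehat y_{1:t}$, $a_{1:t}$ and $\ell_{1:t-1}$. Correct predictions are calibrated.

**Theorem 2 (Regret and exploration of AuditCE).** *Assume (1). On every instance, with probability at least $1-1/T$,*
$$\mathrm{Reg}\le(1+C\varepsilon)(R_1+R_2)+C\sqrt{ATB}+C\,\frac{AT\log T}{\varepsilon^2N}.$$
*Call round $t$ covered if $i\sum_{n\le t}\sum_as_{n,a}\le R_1$ and $\sum_{n\le t}c_n\le R_2$. If the predictions are calibrated, the expected number of nongreedy actions in covered rounds is at most $(1+\varepsilon)N+1$.*

For a given reference sequence, choose $R_1$ and $R_2$ equal to the two totals. Every round is then covered, and $R_1+R_2=V(B/N)$. Without knowledge of the sequence, the choice $R_1=R_2=R$ covers every sequence with $V(B/N)\le R$, and the leading term of the guarantee becomes $2R$.

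### 4.2 No learner can do better

**Theorem 3 (Lower bound).** *Assume (1). Fix $y_{1:T}$, $N>0$ and $k>1$. For every learner that explores at most $N$, there is an instance with independent contexts on which*
$$\mathbb P\left(\mathrm{Reg}\ge V\Big(\frac{(1-6\varepsilon)B}{kN}\Big)-4\sqrt{T\log T}\right)\ge1-\frac1k-\frac3T .$$

The class consists of the reference model and many models built from independent copies of a nearly optimal adviser. Until the learner has collected about $\log M$ nats, its whole history looks as it would if the reference model were true.

### 4.3 The frontier is a distortion–rate function

Put $\mathrm{Err}=\sqrt{ATB}+\varepsilon^{-3}AT\log T/N$. Let $\varphi(n)=V(B/n)$, and let $\breve\varphi$ be the largest convex minorant of $\varphi$ on $(0,\infty)$.

**Theorem 4 (The exploration–regret frontier).** *Assume (1) and let $N>0$.*

*(a) For every reference sequence,*
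$$\boxed{\;\big|R^\star(N)-V(B/N)\big|\le C\varepsilon\,V(B/N)+C\,\mathrm{Err}.\;}$$

*(b) For every reference sequence,*
$$(\tfrac14-C\varepsilon)\varphi(N)-C\,\mathrm{Err}\le\overline R(N)\le(1+C\varepsilon)\varphi(N)+C\,\mathrm{Err}.$$

*(c) If $y_1=\dots=y_T$, then $|\overline R(N)-\breve\varphi(N)|\le C\varepsilon\,\breve\varphi(N)+C\,\mathrm{Err}$.*

The theorem needs no gap, clipping, or noise condition. The first term of $\mathrm{Err}$ is the usual worst-case rate, which no exploration budget can improve by more than a factor $O(\sqrt{\log A})$ (Agarwal et al., 2012). The second term does not depend on $M$.

### 4.4 When is one-step certification optimal?

Suppose $\Delta_a>0$. If $y_a$ puts mass below $h$, the equation
$$\mathbb E_a\,e^{\lambda(h-\ell)}=1$$
has a unique positive root $\lambda_a$, and we set $w_a=1/\lambda_a$. Otherwise we set $w_a=0$.

**Corollary 5 (Exact law at fixed predictions).** *Fix $A$ and $y$, with $\Delta_a>0$ for all $a\ne b$ and $W=\sum_{a\ne b}w_a>0$, and take $y_t=y$. Let $T\to\infty$ with $\log^2T\ll\log M\ll N\ll\sqrt{T\log M}$. Then*
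$$R^\star(N)\sim\overline R(N)\sim\frac{WT\log M}{N}.$$
*For binary losses and predicted means in $(0,1)$, a suitably tuned MinCE explores at most $N$ and attains this expected regret.*

In this regime, then, the least certified allocation is asymptotically optimal among all algorithms. The picture changes when the predictions are very confident, because information cannot be worth more than the total expected improvement $\sum_t\sum_{a\ne b_t}\mathbb E_{t,a}(h_t-\ell)_+$. Let $N^\star(R)=\inf\{N:R^\star(N)\le R\}$.

**Corollary 6 (A phase transition).** *Take $A=2$, binary losses, and constant predicted means $h\in[1/10,1/2]$ and $1-e^{-L}$. Let $T,L\to\infty$ with $\log M\gg\log^2T$ and $\sqrt{T\log M}\ll R\le T$. For each fixed $\eta\in(0,1)$,*
$$N^\star(R)\sim\frac{hT}{R}\cdot\frac{\log M}{L}\qquad\text{if }\ hTe^{-L}\ge(1+\eta)R,$$
$$N^\star(R)=O_\eta\Big(\frac{T\log T}{R}\Big)\qquad\text{if }\ hTe^{-L}\le(1-\eta)R.$$

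MinCE does not see this transition. With parameter $\gamma$, its regret bound is at least $14\gamma\log M$, and at these predictions it explores with probability at least $1/(560\gamma L)$ (Anonymous, 2027, Theorems 2 and 6). Certifying regret $R$ therefore costs it at least $T\log M/(40RL)$ nongreedy actions. Beyond the threshold, with $L=O(\log T)$, this exceeds $N^\star(R)$ by a factor $\Omega(\log M/\log^2T)$. The factor is polynomial in $T$ when $\log M$ is.

**Scope of the results.** The frontier is a worst case over classes of size $M$, and a particular class may need much less exploration. Exploration is counted when the predictions are correct, or calibrated in Theorem 2. If the audit detects an error, AuditCE explores more.

## 5 CONCLUSION

For large classes, and up to the additive terms of Theorem 4, a high-probability regret guarantee $R$ requires the number $N$ of exploratory actions that solves $V(\log M/N)=R$. One-step certificates attain this minimum at fixed predictions with a gap. Auditing attains it on every given prediction sequence and can save a polynomial factor. The exact frontier at $R\asymp\sqrt{AT\log M}$ is not settled here.

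## A ADDITIONAL DISCUSSION OF RELATED WORK AND LIMITATIONS

**Minimum exploration.** The closest work is Anonymous (2027), from which we take the question and the idea of treating the guarantee as a constraint. Lai & Robbins (1985) and Combes et al. (2017) give exact exploration constants for a fixed class as $T\to\infty$. There exploration is logarithmic in $T$. In our setting the class grows with $T$, and the law is different.

**Regret tradeoffs.** Foster & Rakhlin (2020) show that a class of polynomial size can force $\sqrt T$ regret despite a constant gap. Lattimore (2015) and Marinov & Zimmert (2021) quantify the cost of favoring one action or one subclass, up to constant or logarithmic factors. Theorem 4 gives a leading constant and the dependence on the whole predicted loss distribution.

**Techniques.** Definition 1 adapts the distortion–rate and value-of-information functions of Shannon (1959) and Stratonovich (1965). The logistic form of its optimizer is familiar from rational inattention (Matějka & McKay, 2015), and (3) is the optimality condition for log-optimal portfolios (Cover & Thomas, 2006). Dong & Van Roy (2018) use rate–distortion theory for a different purpose, compressing the unknown parameter to bound Bayesian regret. Occasional random checks of a rejected action go back to apple tasting (Helmbold et al., 2000). Lemma 8 is an interactive version of soft covering (Han & Verdú, 1993). Random advisers appear in the lower bounds of Ito (2024) and Chase et al. (2025). The adversary for Theorem 4(c) follows Blackwell (1956), implemented with exponential weights (Freund & Schapire, 1997).

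**Limitations.** For nonbinary losses, the oracle must predict distributions. Attaining the leading constant uses two numbers computed from the reference sequence. For expected regret with varying predictions, we determine the leading term only within a factor of four. We report no experiments.

## B THE DUAL FORM OF THE VALUE OF INFORMATION

*Proof of Lemma 1.* The program defining $v(y,i)$ has a bounded linear objective and finitely many convex constraints. The rule $\sigma=0$ satisfies all of them strictly. Lagrange duality (Luenberger, 1969, Section 8.6) gives
$$v(y,i)=\min_{m\ge0,\ s_a\ge0}\Big\{m+\sum_{a\ne b}\big[is_a+K_a(s_a,h-m)\big]\Big\}, \tag{4}$$
with the minimum attained, where
$$K_a(s,u)=\sup_{\sigma_a}\big\{\mathbb E_a[\sigma_a(\ell)(u-\ell)]-sI_a(\sigma)\big\}\ge0 .$$
At a minimizer, $m\le v(y,i)\le h$.

If $s_a=0$, then $K_a=\mathbb E_a(u-\ell)_+$. The function $X_a=(u-\ell)_+$ makes both exponents in (3) nonpositive.

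Suppose $s_a>0$. We use the identities
$$I_a(\sigma)=\min_{q\in[0,1]}\mathbb E_a\mathrm{kl}(\sigma_a(\ell)\|q),\qquad \max_{x\in[0,1]}\{xz-\mathrm{kl}(x\|q)\}=\log(1-q+qe^z).$$
They give
$$K_a(s_a,u)=\max_{q\in[0,1]}s_a\,\mathbb E_a\log D_q,\qquad D_q=1-q+qe^{(u-\ell)/s_a}. \tag{5}$$
Let $q$ be a maximizer, and put $X_a=s_a\log D_q$. This lies between $0$ and $u-\ell$, and its mean is $K_a$. The derivatives of $\mathbb E_a\log D_q$ toward the endpoints $0$ and $1$ are nonpositive. Thus $\mathbb E_a[D_0/D_q]\le1$ and $\mathbb E_a[D_1/D_q]\le1$, which is (3) at $s=s_a$. Jensen's inequality for $x\mapsto x^{s_a/s}$ extends it to $s\ge s_a$. □

## C ANALYSIS OF AUDITCE

We use a standard type of concentration bound for log-likelihood ratios. Write $\mathbb E_t$ for conditional expectation just before the action draw.

**Lemma 7.** *Let $D,\eta\ge0$, and let $W_t\le D$ be adapted with $\mathbb E_te^{-W_t}\le1+\eta$. Put $\kappa_t=\mathbb E_tW_t+\eta$ and $\chi=(2+D)\varepsilon^{-1}\log(1/\delta)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $t\le T$:*
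$$\sum_{n\le t}W_n\le(1+\varepsilon)\sum_{n\le t}\kappa_n+\chi,\qquad(1-\varepsilon)\sum_{n\le t}\kappa_n\le\sum_{n\le t}W_n+T\eta+\chi .$$

*Proof.* Let $\psi(w)=e^{-w}-1+w$ and $\theta=\varepsilon/(2+D)$. We claim that $\psi(\pm\theta w)\le\varepsilon\theta\,\psi(w)$ for $w\le D$. For $w\le0$, comparing power series gives $\psi(\pm\theta w)\le\theta^2\psi(w)$. For $0\le w\le D$, use $\psi(\pm\theta w)\le\theta^2w^2$ and $\psi(w)\ge w^2/(2+w)$.

Since $\mathbb E_t\psi(W_t)\le\kappa_t$, the claim yields $\mathbb E_te^{\pm\theta W_t}\le\exp(\pm\theta(\kappa_t-\eta)+\varepsilon\theta\kappa_t)$. Apply Ville's inequality to the two resulting supermartingales. □

*Proof of Theorem 2.*

**Step 1: a truncated likelihood ratio.** Put $H=2+1/(\gamma p_0)+\log T$. Fix a round, drop its index, and write $y=\widehat y_t$. Let $P_a$ be the true loss law, with mean $f_a$, and define
$$\xi_a=\log\frac{P_a}{y_a+e^{-H}P_a},\qquad k_a=\mathbb E_{P_a}\xi_a+\frac1T .$$
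Then $\xi_a\le H$ and $\xi_a\le\log(P_a/y_a)$. Assumption 2 therefore gives $\sum_t\xi_{t,a_t}(\ell_t)\le B$.

If $g\le H-\log T$ and $\mathbb E_ae^g\le1$, then
$$\mathbb E_{P_a}e^{g-\xi_a}\le1+\frac1T,\qquad\text{and hence}\qquad\mathbb E_{P_a}g\le k_a. \tag{6}$$
Taking $g=0$ shows that $k_a\ge0$.

**Step 2: a one-step bound.** The functions $g=\pm(\ell-\mu_a)/\gamma_0-1/(8\gamma_0^2)$ are at most $2$, and $\mathbb E_ae^g\le1$ by Hoeffding's lemma. So (6) gives
$$|f_a-\mu_a|\le\gamma_0k_a+\frac1{8\gamma_0}. \tag{7}$$

Let $m$ and $X_a$ denote the values after any reset, and put $u'=h-m-A/(4\gamma)$. For every $a\ne b$, (3) holds with $u'$ in place of $u$ and with $s=\gamma p_a$. For uncapped actions this follows from Lemma 1. For capped actions, $X_a=0$ and $s\ge1/(8(\Delta_a+A/(4\gamma)))$, so it follows from Hoeffding's lemma. Both exponents are at most $1/(\gamma p_0)$. Applying (6) to each gives
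$$(u'-f_a)_+\le\mathbb E_{P_a}X_a+\gamma p_ak_a. \tag{8}$$

Now decompose
$$\sum_ap_af_a-\min_af_a=\sum_ap_a(f_a-\mu_a)+\sum_ap_a\Delta_a+\Big(h-\min_af_a\Big).$$
The middle term is at most $A/(8\gamma)+Ap_0$. The last is at most $|f_b-h|+m+A/(4\gamma)+\sum_{a\ne b}(u'-f_a)_+$. Using (7), (8), $p_b\ge1/2$ and $\gamma\ge\gamma_0$, we obtain
$$\sum_ap_af_a-\min_af_a\le m+\gamma\kappa+3\gamma_0\kappa'+\frac A{2\gamma_0}+Ap_0, \tag{9}$$
where $\kappa'=\sum_ap_ak_a$ and $\kappa=\kappa'+\gamma^{-1}\sum_{a\ne b}\mathbb E_{P_a}X_a$.

**Step 3: summation.** Apply the second bound of Lemma 7, with $\eta=1/T$ and $\delta=1/(3T)$, to
$$W_t'=\xi_{t,a_t}(\ell_t)\qquad\text{and}\qquad W_t=W'_t+\frac{X_{t,a_t}(\ell_t)}{\gamma p_{t,a_t}} .$$
By (6), both satisfy its hypotheses with $2+D=2H$. The corresponding sequences are $\kappa'_t$ and $\kappa_t$.

The final value of $Z$ is at most $\bar z+1+1/p_0$, and each $m_t$ is nonnegative. With $\chi=2H\varepsilon^{-1}\log(3T)$, it follows that
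$$(1-\varepsilon)\sum_t(m_t+\gamma\kappa_t)\le\bar z+1+\frac1{p_0}+\gamma(B+1+\chi),\qquad(1-\varepsilon)\sum_t\kappa_t'\le B+1+\chi .$$
By the parameter choices, $\gamma B=R_1+\sqrt{ATB}$, $\gamma_0B=AT/\gamma_0=\sqrt{ATB}$, and $ATp_0\le\sqrt{ATB}$. By (1),
$$\gamma\chi\le C\varepsilon\gamma B+\frac{C\log T}{\varepsilon p_0}\le C\varepsilon\gamma B+C\sqrt{ATB}+\frac{C\,AT\log T}{\varepsilon^2N}.$$
Also $\bar z+1/p_0+\gamma\le(1+\varepsilon)R_2+C\gamma\chi$. By Azuma's inequality, $\mathrm{Reg}$ exceeds the sum of the left sides of (9) by more than $\sqrt{T\log T}$ with probability at most $T^{-2}\le1/(3T)$. Summing (9) proves the regret bound.

**Step 4: exploration.** Suppose the predictions are calibrated. Work in the filtration generated by predictions, actions, and losses. By (3), the variables $X_{t,a_t}(\ell_t)/(\gamma p_{t,a_t})$ satisfy Lemma 7 with $\eta=0$ and $D=1/(\gamma p_0)$. Resets can only decrease $m_t+\sum_a\mathbb E_aX_{t,a}$ from its original value $c_t$.

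The first bound of Lemma 7, with $\delta=1/T$, now shows that $Z\le\bar z$ throughout the covered rounds, except with probability $1/T$. The exceptional event contributes at most one nongreedy action in expectation. Over covered rounds that start with $Z\le\bar z$, the nongreedy probabilities sum to at most $R_1/(i\gamma)+ATp_0\le(1+\varepsilon)N$. □

## D THE LOWER BOUND

### D.1 The class and the oracle

Put $\Lambda=\log(AT)$. Call a selection rule *regular* if $q_a\le1-1/T$ and $\sigma_a\le ATq_a$ for all $a\ne b$. For every $y$ and $i$, there is a regular rule with
$$I_a(\sigma)\le i\quad(a\ne b),\qquad G(\sigma)\ge v(y,i)-3/T. \tag{10}$$
To obtain it, take a feasible rule within $1/T$ of the supremum. Set to zero every $\sigma_a$ with $q_a<1/(AT)$, and multiply the others by $1-1/T$. Each operation costs at most $1/T$ in gain. By convexity, neither increases any $I_a$.

For a regular rule, define
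$$r_a^1=\frac{\sigma_a}{q_a},\qquad r_a^0=\frac{1-\sigma_a}{1-q_a},$$
with $r_a^1=r_a^0=1$ if $a=b$ or $q_a=0$. These are probability densities relative to $y_a$, bounded by $e^\Lambda$. Put $q_b=1-\sum_{a\ne b}q_a$ and $I_b=0$. For every action,
$$q_ar_a^1+(1-q_a)r_a^0=1,\qquad I_a(\sigma)=\mathbb E_a\big[q_ar_a^1\log r_a^1+(1-q_a)r_a^0\log r_a^0\big]. \tag{11}$$

**The class.** Let $M'=\lfloor M/(AT^2)\rfloor-1$, so that $M'\ge Me^{-2\Lambda}$. A context is a tuple $x=(y,\sigma,S_1,\dots,S_{M'})$, where $\sigma$ is regular for $y$ and each $S_j$ is an action. Define
$$f_0(x,a)=y_a,\qquad f_j(x,a)=r_a^{\mathbf 1\{S_j=a\}}\,y_a\quad(1\le j\le M').$$

In round $t$, the environment uses $y_t$ and a regular rule $\sigma_t$, which may depend on $a_{1:t-1}$. It draws $S_{t,1},\dots,S_{t,M'}$ independently from $q_t$. Write $I_t=I_{a_t}(\sigma_t)$.

Let $\mathbb Q$ be the law of the interaction when $f^*=f_0$. Let $\mathbb P$ be its law when $f^*=f_J$, with $J$ uniform on $\{1,\dots,M'\}$. Let $L_{j,t}$ be the likelihood ratio of $f_j$ to $f_0$ after $t$ rounds. By construction,
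$$\mathbb E_{\mathbb P}\big[f^*_{t,S_{t,J}}\,\big|\,J,\text{ history before }x_t\big]=h_t-G(\sigma_t). \tag{12}$$

**The oracle.** Let $\bar L_t$ be the average of $L_{0,t},\dots,L_{M',t}$. The oracle predicts $f_0$ until $\bar L_t$ first exceeds $T$. Afterward, it predicts with the uniform Bayesian mixture, updated on all the data.

At the switch, or at time $T$ if there is no switch, $\bar L\le Te^\Lambda$. On every sequence, the oracle's log loss thus exceeds the mixture's by at most $\log(AT^2)$. Its regret is at most $\log((M'+1)AT^2)\le B$, so Assumption 2 holds. Under $\mathbb Q$, Ville's inequality shows that it switches with probability at most $1/T$. Its predictions are functions of the observed history, so we may regard it as part of the learner.

### D.2 The alternatives are indistinguishable from the reference

**Lemma 8.** *Let $\tau\le T$ be a stopping time for the action sequence such that $\sum_{t\le\tau}I_t\le(1-5\varepsilon)B$ always. For every learner, the laws under $\mathbb P$ and $\mathbb Q$ of the contexts, actions, and losses through round $\tau$ are within $1/T$ in total variation.*

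*Proof.* Put $K=Me^{-6\Lambda}\ge1$. Let $d_j$ be the first $t$ with $L_{j,t}>K$, and set $\omega_{t,j}=L_{j,t-1}\mathbf 1\{t\le d_j\wedge\tau\}$.

**Step 1: the learner cannot target the advisers.** Let $\zeta_{j,a}\in[-1,1]$ be determined before $x_t$ is drawn, and put
$$Y_a=\frac1{M'}\sum_j\omega_{t,j}\,\zeta_{j,a}\,\big(\mathbf 1\{S_{t,j}=a\}-q_{t,a}\big).$$
Given the past, the summands are independent and centered. Moreover, $\mathbb E_{\mathbb Q}\omega_{t,j}^2\le K\,\mathbb E_{\mathbb Q}L_{j,t-1}=K$ and $\sum_aq_{t,a}=1$. Therefore, however $a_t$ depends on $x_t$,
$$\mathbb E_{\mathbb Q}|Y_{a_t}|\le\Big(\sum_a\mathbb E_{\mathbb Q}Y_a^2\Big)^{1/2}\le\sqrt{K/M'}\le e^{-2\Lambda}. \tag{13}$$

**Step 2: the true likelihood ratio stays below $K$.** Put $\alpha=\varepsilon/\Lambda$. For $0\le r\le e^\Lambda$,
$$r^{1+\alpha}-1-(1+\alpha)(r-1)\le\alpha e^{2\varepsilon}(r\log r-r+1).$$
Indeed, both sides and their first derivatives vanish at $r=1$, and their second derivatives are ordered. By (11),
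$$\mathbb E_a\big[q_a(r_a^1)^{1+\alpha}+(1-q_a)(r_a^0)^{1+\alpha}\big]\le\exp\big(\alpha e^{2\varepsilon}I_a(\sigma)\big). \tag{14}$$

Define
$$U_{j,t}=\min\Big\{1,\ L_{j,t}^{\alpha}\exp\Big(-\alpha e^{2\varepsilon}\sum_{n\le t}I_n-2\Lambda\Big)\Big\}.$$
If $d_j\le\tau$, then $U_{j,d_j}=1$. This is because $e^{2\varepsilon}(1-5\varepsilon)\le1-3\varepsilon$, and (1) gives $\alpha(3\varepsilon B-6\Lambda)\ge2\Lambda$.

Under $f_j$, condition on the past, on $x_t$, and on $a_t=a$. The mean of $U_{j,t}$ depends on the newly drawn advisers only through $\mathbf 1\{S_{t,j}=a\}$. Call its two possible values $u^1_{j,a},u^0_{j,a}\in[0,1]$. By (14) and the concavity of $\min\{1,\cdot\}$,
$$q_{t,a}u_{j,a}^1+(1-q_{t,a})u_{j,a}^0\le U_{j,t-1}.$$
The conditional mean of $U_{j,t}-U_{j,t-1}$ is thus at most $(u^1_{j,a}-u^0_{j,a})(\mathbf 1\{S_{t,j}=a\}-q_{t,a})$.

Under $f_j$, the joint law of the past, $x_t$, and $a_t$ has density $L_{j,t-1}$ relative to $\mathbb Q$. Multiply the last bound by $\mathbf 1\{t\le d_j\wedge\tau\}$, average over $j$, and apply (13) with $\zeta=u^1-u^0$. Summing over $t$ gives
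$$\mathbb P(d_J\le\tau)\le\mathbb E_{\mathbb P}U_{J,d_J\wedge\tau}\le(1+T)e^{-2\Lambda}. \tag{15}$$

**Step 3: the stopped mixture is close to one.** Let $\widetilde L=\frac1{M'}\sum_{j\ge1}L_{j,d_j\wedge\tau}$, which has $\mathbb Q$-mean one. By (11),
$$r_a^{\mathbf 1\{S=a\}}-1=(\mathbf 1\{S=a\}-q_a)(r_a^1-r_a^0).$$
So the contribution of round $t$ to $\widetilde L-1$ is $Y_{a_t}\,(r^1_{a_t}-r^0_{a_t})(\ell_t)$, with $\zeta=1$. Since $\mathbb E_a|r_a^1-r_a^0|\le2$, (13) gives $\mathbb E_{\mathbb Q}|\widetilde L-1|\le2Te^{-2\Lambda}$.

For any event $E$ determined by the history through $\tau$, (15) now yields
$$\mathbb P(E)\ge\mathbb E_{\mathbb Q}[\mathbf 1_E\widetilde L]-\mathbb P(d_J\le\tau)\ge\mathbb Q(E)-(1+2T)e^{-2\Lambda}\ge\mathbb Q(E)-\frac1T .$$
Applying this to the complement of $E$ completes the proof. □

### D.3 Proof of Theorem 3

Put $i=(1-6\varepsilon)B/(kN)$, and choose $\sigma_t$ by (10) for $y_t$. The contexts are then independent. Let $\tau$ be the first round in which the number of nongreedy actions exceeds $kN$, or $T$ if there is no such round. Then
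$$\sum_{t\le\tau}I_t\le kNi+\log2\le(1-5\varepsilon)B .$$

Let $E$ be the event that at most $kN$ actions are nongreedy and $\sum_t(\ell_t-h_t)\ge-\sqrt{T\log T}$. This event is determined by the history through $\tau$. Under $\mathbb Q$, the reference sequence is correct and $\mathbb E_t\ell_t\ge h_t$. Markov's inequality, the bound on the oracle's switching probability, and Azuma's inequality give
$$\mathbb Q(E)\ge1-1/k-1/T-T^{-2}.$$
By Lemma 8, $\mathbb P(E)\ge\mathbb Q(E)-1/T$.

Under $\mathbb P$,
$$\mathrm{Reg}\ge\sum_t(f^*_{t,a_t}-\ell_t)+\sum_t(\ell_t-h_t)+\sum_t(h_t-f^*_{t,S_{t,J}}).$$
Apply Azuma's inequality to the first and third sums, using (12) and (10) for the third. Outside an event of probability $2T^{-2}$, they total at least $V(i)-3-2\sqrt{T\log T}$. On $E$ this gives $\mathrm{Reg}\ge V(i)-4\sqrt{T\log T}$. The stated probability bound therefore holds under $\mathbb P$, and hence under at least one $f_j$. □

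## E THE FRONTIER AND ITS EVALUATION

### E.1 Proof of Theorem 4

**Part (a).** Use Theorem 3 with $k=1+\varepsilon$. Its probability exceeds $1/T$ because $T\ge\varepsilon^{-2}$. With (2), this gives $R^\star(N)\ge(1-7\varepsilon)V(B/N)-4\sqrt{T\log T}$.

For the upper bound, if $N<1/\varepsilon$ then $\mathrm{Err}\ge T$, and greedy play suffices. Otherwise, run AuditCE with budget $N'=(1-2\varepsilon)N$, choosing $R_1,R_2$ to be the two totals for $y_{1:T}$. When the reference is correct, the run agrees in law with a run on correct predictions until the oracle departs from the reference. So it explores at most $(1+\varepsilon)N'+1\le N$. By (2), $R_1+R_2=V(B/N')\le V(B/N)/(1-2\varepsilon)$. Theorem 2 completes the proof.

**Part (b).** Since $0\le\mathrm{Reg}\le T$, we have $\overline R(N)\le R^\star(N)+1$. The lower bound follows from Theorem 3 with $k=2$ and from (2).

**Part (c), upper bound.** By (2), $\varphi(\theta n)\le\varphi(n)/\theta$ for $0<\theta\le1$. So $n\mapsto\theta\breve\varphi(\theta n)$ is a convex minorant of $\varphi$, and
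$$\breve\varphi(\theta n)\le\breve\varphi(n)/\theta. \tag{16}$$
Choose a random budget $n>0$, taking at most two values, with $\mathbb En=(1-\varepsilon)N$ and $\mathbb E\varphi(n)\le\breve\varphi((1-\varepsilon)N)+1$. Run the learner of part (b) with budget $n+\varepsilon N$. Since $\varphi$ is nonincreasing, (16) bounds the main term. The budget is at least $\varepsilon N$, so the last term of Theorem 2 is at most $C\,\mathrm{Err}$.

**Part (c), lower bound.** Assume $\breve\varphi(N)>0$, and take a supporting line:
$$\rho-\beta n\le\varphi(n)\quad(n>0),\qquad\rho-\beta N=\breve\varphi(N).$$
Pinsker's inequality gives $G(\sigma)\le\sum_{a\ne b}\mathbb E_a|\sigma_a-q_a|\le A\sqrt{i/2}$ whenever all $I_a\le i$. Hence $\varphi(n)\to0$ as $n\to\infty$, which forces $\beta>0$. Using (16) with $\theta=1/2$ gives $\beta N\le2\breve\varphi(N)$, and so $\rho\le3\breve\varphi(N)$.

Put $B_0=(1-6\varepsilon)B$. The environment runs exponential weights, at rate $1/\varepsilon$, on two sequences of gains, $1/T$ and $I_t/B_0$. Both lie in $[0,\varepsilon^2]$. Let $\nu_t\in(0,1)$ be the weight on the second sequence before round $t$. The environment chooses $\sigma_t$ by (10) with
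$$i_t=\frac{\beta B_0}{\rho\nu_t}.$$
Let $\tau$ be the first $t$ with $\sum_{n\le t}I_n\ge B_0$, or $T$ if there is none. Since $B_0+\log2\le(1-5\varepsilon)B$, Lemma 8 applies.

At time $\tau$, one of the two cumulative gains is at least one. The logarithm of the average exponential weight is then at least $1/\varepsilon-\log2$. In each round it grows by at most $(e^\varepsilon-1)/\varepsilon^2$ times the weighted gain. Therefore
$$\sum_{t\le\tau}\Big[\frac{1-\nu_t}T+\frac{\nu_tI_t}{B_0}\Big]\ge\frac{\varepsilon(1-\varepsilon\log2)}{e^\varepsilon-1}\ge1-2\varepsilon .$$
By (2) and the supporting line,
$$T\,v(y,i_t)\ge(1-6\varepsilon)\varphi(\rho\nu_t/\beta)\ge(1-6\varepsilon)\rho(1-\nu_t).$$
Also $\beta\mathbf 1\{a_t\ne b\}\ge\rho\nu_tI_t/B_0$, by the choice of $i_t$. Thus, on every path,
$$\sum_{t\le\tau}\big[G(\sigma_t)+\beta\mathbf 1\{a_t\ne b\}\big]\ge(1-8\varepsilon)\rho-3. \tag{17}$$

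By (12), and then Lemma 8 applied to an observable variable in $[-2T,2T]$,
$$\mathbb E_{\mathbb P}\mathrm{Reg}\ge\mathbb E_{\mathbb P}\sum_{t\le\tau}\big(\ell_t-h+G(\sigma_t)\big)\ge\mathbb E_{\mathbb Q}\sum_{t\le\tau}G(\sigma_t)-4 .$$
The last step also uses $\mathbb E_t\ell_t\ge h$ under $\mathbb Q$. Allowing for a switch of the oracle, the learner takes at most $N+1$ nongreedy actions in $\mathbb Q$-expectation. So (17) gives
$$\mathbb E_{\mathbb P}\mathrm{Reg}\ge(1-8\varepsilon)\rho-\beta(N+1)-7\ge(1-24\varepsilon)\breve\varphi(N)-2T/N-7 .$$
At least one $f_j$ has expected regret this large. □

### E.2 Proof of Corollary 5

Take $m=0$ and $s_a=w_a$ in (4). If $w_a>0$, Jensen's inequality in (5) gives $K_a(w_a,h)=0$. If $w_a=0$, then $K_a(0,h)=0$ directly. Hence $v(y,i)\le Wi$.

Conversely, for each $a$ with $w_a>0$, take $\sigma_a=q_ae^{\lambda_a(h-\ell)}$ with $q_a$ small. Put $D_a=\mathbb E_a[\lambda_a(h-\ell)e^{\lambda_a(h-\ell)}]$, which is a positive KL divergence. This action contributes $q_aD_aw_a$ to $G$, and $I_a=q_aD_a+O(q_a^2)$ by (11). It follows that $v(y,i)\sim Wi$ as $i\to0$, so $\varphi(N)\sim WTB/N$.

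The same holds for $\breve\varphi(N)$. For any fixed $\zeta\in(0,1)$, there is $n_0=O(B)$ with $\varphi(n)\ge(1-\zeta)WTB/\max\{n,n_0\}$. Once $N\ge2n_0$, the line $n\mapsto(1-\zeta)WTB(2/N-n/N^2)$ lies below $\varphi$. Let $\varepsilon\to0$ slowly in Theorem 4. Then $\mathrm{Err}=o(TB/N)$, which proves both equivalences.

For MinCE with parameter $\gamma\ge10A$, put $\Gamma=14\gamma$ and $r=(1-5A/\gamma)/\Gamma$, and define
$$U_a=\log(1-\mu_a+\mu_ae^r),\qquad F_a(p)=p\big[U_a-\log(1-\mu_a+\mu_ae^{r-1/(\Gamma p)})\big].$$
We use two facts from Anonymous (2027).

- By their inequality (4) and Lemma 8, the expected regret of MinCE is at most $5AT/\gamma+\Gamma B$.
- By their Theorems 4 and 5, MinCE plays $a\ne b$ with probability at most $(1+1/T)F_a^{-1}(z)$. Here $F_a$ is increasing, and $z$ is an average of the $U_a$ with weight $1-O(1/\gamma)$ on $U_b$.

As $\gamma\to\infty$, we have $\Gamma z\to h$ and
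$$\Gamma F_a(s/\Gamma)\to h-s\log\mathbb E_ae^{(h-\ell)/s}.$$
This limit exceeds $h$ whenever $s>w_a$. So MinCE explores at most $(1+o(1))WT/\Gamma$. A choice $\Gamma=(1+o(1))WT/N$ meets the budget and gives expected regret at most $(1+o(1))WTB/N+O(N)$. Finally, $N=o(TB/N)$. □

### E.3 Proof of Corollary 6

We first show that, for $L\ge2$,
$$h\min\Big\{\frac i{L+1},e^{-L}\Big\}\le v(y,i)\le h\min\Big\{\frac i{L-1},e^{-L}\Big\}. \tag{18}$$
For $\theta\in[0,1]$, the rule $\sigma=\theta\mathbf 1\{\ell=0\}$ gains $\theta he^{-L}$. By convexity, its information is at most $\theta$ times the entropy of the loss, and so at most $\theta e^{-L}(L+1)$. This gives the lower bound.

No rule gains more than $he^{-L}$. Also, at $\lambda=(L-1)/h$,
$$\mathbb E_ae^{\lambda(h-\ell)}\le e^{-1}+e^{-(L-1)}<1 .$$
Hence $w_a\le h/(L-1)$, and $v(y,i)\le w_ai$ gives the upper bound.

Suppose $hTe^{-L}\ge(1+\eta)R$, so that $L\le\log T$. Put $N_0=hTB/(RL)$. For $N\asymp N_0$ and $\varepsilon\to0$ slowly, $\mathrm{Err}=o(R)$. By (18) and Theorem 4(a), for each fixed $\zeta\in(0,\eta)$ we eventually have
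$$R^\star((1+\zeta)N_0)<R<R^\star(N_0/(1+\zeta)).$$
Since $R^\star$ is nonincreasing, $N^\star(R)\sim N_0$.

Suppose instead that $hTe^{-L}\le(1-\eta)R$. Then $V(i)\le(1-\eta)R$ for every $i$. Fix $\varepsilon$ small in terms of $\eta$, and take $N$ to be a sufficiently large constant multiple of $T\log T/R$. Theorem 4(a) gives $R^\star(N)\le R$. □
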